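\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bmX}{\bm{X}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bma}{\bm{a}}
\newcommand{\bmth}{\bm{\theta}}
\newcommand{\bmSi}{\bm{\Sigma}}
\newcommand{\bmde}{\bm{\delta}}
\newcommand{\bmI}{\bm{I}}
\newcommand{\bmG}{\bm{G}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Necessary and sufficient conditions for\\ ensemble minimaxity of James-Stein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

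\begin{document}
\maketitle

\begin{abstract}
An estimator of a heteroscedastic normal mean is \emph{ensemble minimax} when it does at least as well as the MLE, on average, under every centered spherical normal prior. Maruyama, Brown and George gave a sufficient condition for James-Stein type estimators to have this property. We replace it by a weaker explicit condition, which is also necessary up to a factor that tends to one as the share of each coordinate becomes small. We then determine exactly which monotone shrinkage factors are ensemble minimax for all variances and all shrinkage directions between those of Berger and Casella. For given variances and any well-conditioned direction, the James-Stein estimator is ensemble minimax if and only if its risk at the origin does not exceed that of the MLE.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62C20; secondary 62C12, 62J07.

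\noindent\textbf{Keywords:} ensemble minimaxity, heteroscedasticity, least favorable variances, Stein estimation.

\section{Introduction}
Suppose that we observe $\bmX\sim N_p(\bmth,\bmSi)$ with $p\geq3$ and known $\bmSi=\diag(\sigma_1^2,\dots,\sigma_p^2)$, the coordinates being labeled so that
\[
\sigma_1^2\geq\sigma_2^2\geq\dots\geq\sigma_p^2>0.
\]
An estimator $\bmde$ of $\bmth$ has risk $R(\bmde,\bmth)=E\|\bmde(\bmX)-\bmth\|^2$, and the risk of the MLE $\bmX$ is $\tr\bmSi$. Our subject is the class
\begin{equation}\label{eq:class}
\bmde_\phi=\left(\bmI-\bmG\frac{\phi(z)}{z}\right)\bmx,\qquad z=\bmx\tran\bmG\bmSi^{-1}\bmx,
\end{equation}
where $\phi:(0,\infty)\to[0,\infty)$, and $\bmG=\diag(g_1,\dots,g_p)$ with $0<g_i\leq1$ gives the direction of shrinkage.

Three directions are classical. The estimator of \citet{JS} has $\bmG=\bmI$ and constant $\phi$. By \citet{Brown75}, it loses minimaxity when $2\sigma_1^2>\tr\bmSi$. The direction $\bmG\propto\bmSi^{-1}$ of \citet{Berger76} keeps minimaxity for every $\bmSi$, but shrinks the most accurate coordinates most. The conditioning argument of \citet{Casella80} asks instead for $g_1\geq\dots\geq g_p$, for example $\bmG\propto\bmSi$. See \citet{Tan15} for a review of this conflict.

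The conflict can be resolved by averaging the risk, as \citet{EM73} did. Let $\bar R(\bmde,\tau)$ be the mean of $R(\bmde,\bmth)$ under $\bmth\sim N_p(\bm 0,\tau\bmI)$. An estimator minimizing $\sup_{\tau>0}\bar R(\bmde,\tau)$ is called ensemble minimax. The term is due to \citet{BNX}, who gave sufficient conditions for it, and \citet{ML12} discuss the same criterion as Model-II minimaxity. The work closest to ours is \citet{MBG}, hereafter MBG. Their main theorem (Theorem 3.1 there) says that, for non-negative, non-decreasing and concave $\phi$ with $\phi(z)/z$ non-increasing, $\bmde_\phi$ is ensemble minimax provided
\begin{equation}\label{eq:MBG}
\phi\bigl(p\min_i a_i\bigr)\leq2(p-2)\frac{\min_i a_i}{\max_i a_i}\quad\text{for all }\tau>0,
\qquad\text{where } a_i=g_i\Bigl(1+\frac{\tau}{\sigma_i^2}\Bigr).
\end{equation}
This condition depends only on the two extreme coordinates, and it has no converse. For the original James-Stein estimator with $\phi\equiv c$, it requires $c\leq2(p-2)\sigma_p^2/\sigma_1^2$. We shall see that the exact range is $c\leq2(p-2)$, whatever the variances are.

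In this article we weaken \eqref{eq:MBG} and prove converses.
\begin{enumerate}
\item For every $(\bmSi,\bmG)$, the minimum in \eqref{eq:MBG} can be replaced by a trimmed mean and the maximum by a weighted mean. The new condition is necessary up to a factor $1+O(\sqrt\epsilon)$, where $\epsilon$ bounds $\max_i a_i/\sum_i a_i$ (Theorem \ref{thm:general}).
\item Assuming only that $\phi(z)/z$ is non-increasing, we give a necessary and sufficient condition for ensemble minimaxity to hold for all $\bmSi$ and all directions between $\bmSi^{-1}$ and $\bmSi$ (Theorem \ref{thm:iff}). For $\phi(z)=c_1z/(c_2+z)$ we solve this condition in closed form (Theorem \ref{thm:stein}).
\item For constant $\phi$, any given $\bmSi$ and any $g_1\geq\dots\geq g_p$, ensemble minimaxity is equivalent to the single inequality $R(\bmde_\phi,\bm0)\leq\tr\bmSi$ (Theorem \ref{thm:js}).
\end{enumerate}
For one given pair $(\bmSi,\bmG)$ and a general $\phi$, the factor in the first item remains, and we do not claim an exact criterion in that case.

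Section \ref{sec:risk} expresses the ensemble risk through weighted chi-square variables and introduces the class of directions. Section \ref{sec:main} contains the theorems, together with applications to generalized Bayes estimators. Two auxiliary inequalities are proved in Appendix \ref{sec:app}.

\section{Ensemble risk and the direction of shrinkage}\label{sec:risk}
The minimum of $\bar R(\cdot,\tau)$ is $\sum\tau\sigma_i^2/(\tau+\sigma_i^2)$, which tends to $\tr\bmSi$ as $\tau\to\infty$. Hence $\bmde_\phi$ is ensemble minimax if and only if
\[
\Delta(\tau)=\bar R(\bmde_\phi,\tau)-\tr\bmSi\leq0\quad\text{for all }\tau>0.
\]
We also write $\Delta(0)=R(\bmde_\phi,\bm 0)-\tr\bmSi$. Throughout, $\bma=(a_1,\dots,a_p)$ is as in \eqref{eq:MBG}, and
\[
b_i=g_i\sigma_i^2,\qquad \psi(y)=\frac{\phi(y)}{y},\qquad
k_a(y)=a\psi(y)^2-2\psi(y)=\frac{\{1-a\psi(y)\}^2-1}{a}.
\]
Since $k_a\geq-1/a$, expectations of $k_a$ are always defined in $(-\infty,\infty]$. The symbols $w_1,w_2,\dots$ denote $\chi^2_1$ variables, and distinct chi-square variables in one expression are independent.

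We start from the risk identity (3.2) of MBG, which we rederive in this notation. Marginally $x_i^2=(\sigma_i^2+\tau)w_i$, so that $z=\sum a_iw_i$. The posterior mean of $\theta_i$ is $(1-g_i/a_i)x_i$, and its posterior variance is $\sigma_i^2-b_i/a_i$. The $i$th coordinate therefore contributes
\[
\sigma_i^2-\frac{b_i}{a_i}+\frac{b_i}{a_i}E\bigl[w_i\{1-a_i\psi(z)\}^2\bigr]
\]
to $\bar R(\bmde_\phi,\tau)$. By the identity
\begin{equation}\label{eq:sizebias}
E[\chi^2_nF(\chi^2_n)]=nE[F(\chi^2_{n+2})],
\end{equation}
we obtain, for $\tau\geq0$,
\begin{equation}\label{eq:Delta}
\Delta(\tau)=\sum_{i=1}^pb_iD_i,\qquad D_i=E[w_ik_{a_i}(z)]=E[k_{a_i}(z_i)],\qquad z_i=z+a_i\chi^2_2 .
\end{equation}

Let $\cC$ be the set of pairs $(\bmSi,\bmG)$ such that
\begin{equation}\label{eq:C}
g_1\sigma_1^2\geq\dots\geq g_p\sigma_p^2\quad\text{and}\quad
\frac{g_1}{\sigma_1^2}\leq\dots\leq\frac{g_p}{\sigma_p^2}.
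\end{equation}
Berger's direction gives equality throughout the first chain, and $\bmG\propto\bmSi$ gives equality throughout the second. Between them lie $\bmG\propto\bmSi^r$ for $|r|\leq1$, and the Bayes directions $\bmG=\bmSi(\bmSi+\tau_0\bmI)^{-1}$ for $\tau_0\geq0$. Put
\[
\gamma=\max_{i\leq j}(g_i-g_j)\in[0,1).
\]
On $\cC$ it is enough to control the partial sums of the $D_i$, so individual coordinates may do worse than the MLE. Summation by parts over ordered weights goes back to \citet{Bhatta66}.

\begin{lemma}\label{lem:reduce}
Let $(\bmSi,\bmG)\in\cC$. Suppose that
\begin{equation}\label{eq:reduce}
E\Bigl[k_a\Bigl(a\chi^2_3+\sum_{j=1}^{p-1}v_jw_j\Bigr)\Bigr]\leq0
\end{equation}
for all $a>\min_i g_i$ and all positive $v_1,\dots,v_{p-1}$ with $v_j\geq a-\gamma$. Then $\bmde_\phi$ is ensemble minimax.
\end{lemma}
\begin{proof}
Fix $\tau>0$. For $i<j$, the second chain in \eqref{eq:C} gives
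\begin{equation}\label{eq:drop}
a_i-a_j=g_i-g_j+\tau\Bigl(\frac{g_i}{\sigma_i^2}-\frac{g_j}{\sigma_j^2}\Bigr)\leq\gamma.
\end{equation}
For $1\leq\ell\leq p$, let
\[
W=\sum_{i\leq\ell}w_i,\qquad \alpha=\frac1W\sum_{i\leq\ell}a_iw_i,\qquad Y=\sum_{j>\ell}a_jw_j.
\]
These three variables are independent, because $W\sim\chi^2_\ell$ is independent of $(w_i/W)_{i\leq \ell}$. As $k_a$ is affine in $a$, \eqref{eq:sizebias} gives
\[
\sum_{i\leq\ell}D_i=E[Wk_\alpha(\alpha W+Y)]=\ell\,E[k_\alpha(\alpha\chi^2_{\ell+2}+Y)].
\]
Condition on $\alpha=a$, and note that $\min_i g_i<a\leq\max_{i\leq\ell}a_i$. The last expectation takes the form \eqref{eq:reduce}, with $\ell-1$ of the $v_j$ equal to $a$ and the others equal to $a_{\ell+1},\dots,a_p$. All of them are at least $a-\gamma$ by \eqref{eq:drop}. So every partial sum is non-positive, and in particular every $D_i$ is finite. With $b_{p+1}=0$, the first chain in \eqref{eq:C} now yields
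\[
\Delta(\tau)=\sum_{\ell=1}^p(b_\ell-b_{\ell+1})\sum_{i\leq\ell}D_i\leq0.\qedhere
\]
\end{proof}

\section{Conditions for ensemble minimaxity}\label{sec:main}

\subsection{A general theorem and its converse}
In this subsection $(\bmSi,\bmG)$ is arbitrary. Let $s(\bma)$ be the sum of the $p-2$ smallest of the $p+2$ numbers
\[
a_1,\ \dots,\ a_p,\ \min_ia_i,\ \min_ia_i,
\]
and define
\[
\bar a=\frac{\sum b_ia_i}{\sum b_i}=\frac{\sum g_i^2(\sigma_i^2+\tau)}{\sum g_i\sigma_i^2},\qquad
\epsilon=\max\left\{\frac{\max_i g_i}{\sum g_i},\ \frac{\max_i g_i/\sigma_i^2}{\sum g_i/\sigma_i^2}\right\}.
\]
A non-negative concave function $\phi$ on $(0,\infty)$ is automatically non-decreasing, with $\phi(z)/z$ non-increasing. So the next theorem concerns the same functions as the theorem of MBG.

\begin{thm}\label{thm:general}
Let $\phi$ be non-negative and concave.
\begin{enumerate}
\item The estimator $\bmde_\phi$ is ensemble minimax if
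\begin{equation}\label{eq:suff}
\phi(s(\bma))\leq\frac{2s(\bma)}{\bar a}\quad\text{for all }\tau>0.
\end{equation}
\item Conversely, if $\epsilon<1/4$ and $\bmde_\phi$ is ensemble minimax, then
\[
\phi(s(\bma))\leq\kappa^2\,\frac{2s(\bma)}{\bar a}\quad\text{for all }\tau>0,
\qquad\text{where }\kappa=\frac{1+2\epsilon+\sqrt{\epsilon/2}}{1-4\epsilon}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Fix $\tau$, and write $s=s(\bma)$ and $e_i=E[\psi(z_i)]$.

[Part 1] The variable $z_i$ is a combination of $p+2$ independent $\chi_1^2$ variables with coefficients $a_1,\dots,a_p,a_i,a_i$. The $p-2$ smallest coefficients add up to at least $s$. Lemma \ref{lem:moment} with $\Phi=\phi$ and the monotonicity of $\psi$ give
\begin{equation}\label{eq:second}
E[\psi(z_i)^2]\leq\psi(s)e_i<\infty.
\end{equation}
Since $e_i=E[\psi(z+a_i\chi_2^2)]$, we have $(a_i-a_j)(e_i-e_j)\leq0$ for all $i,j$. Multiplying by $b_ib_j$ and summing shows that $\sum b_ia_ie_i\leq\bar a\sum b_ie_i$. Therefore
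\[
\Delta(\tau)\leq\sum_i b_ie_i\{a_i\psi(s)-2\}\leq\{\bar a\psi(s)-2\}\sum_ib_ie_i,
\]
which is non-positive under \eqref{eq:suff}.

[Part 2] From $e_i^2\leq E[\psi(z_i)^2]$ and \eqref{eq:second} we get $e_i\leq\psi(s)$. For a lower bound, let $A=\sum a_i=E[z]$. Then $a_i\leq\epsilon A$ for each $i$, so that
\[
(1-4\epsilon)A\leq s\leq A,\qquad
E[(z-A)_+]=\tfrac12E|z-A|\leq\tfrac12\Bigl(2\sum a_i^2\Bigr)^{1/2}\leq A\sqrt{\epsilon/2}.
\]
Consequently
\[
E[\max(z_i,s)]\leq A+E[(z-A)_+]+2a_i\leq\kappa s.
\]
The monotonicity of $\phi$ and of $\psi$ gives $\psi(y)\geq\phi(s)/\max(y,s)$. Hence $e_i\geq\psi(s)/\kappa$ by Jensen's inequality, and
\[
0\geq\Delta(\tau)\geq\sum_ib_i(a_ie_i^2-2e_i)\geq\psi(s)\Bigl\{\frac{\bar a\psi(s)}{\kappa^2}-2\Bigr\}\sum_ib_i.
\]
Thus $\bar a\psi(s)\leq2\kappa^2$, as claimed.
\end{proof}

\begin{remark}
Part 1 contains the theorem of MBG. Indeed, with $m=\min_ia_i$, we have $s(\bma)\geq(p-2)m$ and $\bar a\leq\max_ia_i$, so that \eqref{eq:MBG} implies
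\[
\bar a\,\psi(s(\bma))\leq\max_ia_i\,\frac{\phi((p-2)m)}{(p-2)m}\leq\max_ia_i\,\frac{\phi(pm)}{(p-2)m}\leq2.
\]
The gain is unbounded. Take $p\geq6$, $\bmG=\bmSi=\diag(1,\dots,1,\eta)$ and $\phi\equiv c$. Then \eqref{eq:MBG} requires $c\leq2(p-2)\eta$, while \eqref{eq:suff} holds for $c\leq2(p-5)$ however small $\eta$ is. Here $\epsilon\leq1/(p-1)$, so \eqref{eq:MBG} admits no analogue of Part 2.
\end{remark}

\subsection{A necessary and sufficient condition}
We next ask which functions $\phi$ can be used regardless of the variances. For $a>0$ and $m\geq0$, put
\[
H(a,m)=E[k_a(a\chi_3^2+m\chi^2_{p-1})].
\]
Thus $H(a,m)\leq0$ means that $E[\{1-a\psi(a\chi_3^2+m\chi^2_{p-1})\}^2]\leq1$. The following theorem shows that the least favorable case in $\cC$ is the limit $\bmG\propto\bmSi\to\diag(1,0,\dots,0)$. The function $\phi$ need not be concave, monotone or continuous.

\begin{thm}\label{thm:iff}
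Let $\phi(z)/z$ be non-negative and non-increasing.
\begin{enumerate}
\item The estimator $\bmde_\phi$ is ensemble minimax for every $(\bmSi,\bmG)\in\cC$ if and only if
\begin{equation}\label{eq:iff}
H(a,(a-1)_+)\leq0\quad\text{for all }a>0.
\end{equation}
\item With $\bmG=\bmSi/\sigma_1^2$, it is ensemble minimax for every $\bmSi$ if and only if $H(a,a-1)\leq0$ for all $a\geq1$.
\item With $\bmG=\bmI$, it is ensemble minimax for every $\bmSi$ if and only if it is ensemble minimax for $\bmSi=\bmI$.
\item With $\bmG=(\bmSi/\sigma_1^2)^r$ for some $r>1$, it is ensemble minimax for every $\bmSi$ if and only if $\phi\equiv0$.
\end{enumerate}
\end{thm}
\begin{proof}
Two observations serve for necessity. First, $H$ is lower semicontinuous on $\{a>0,\,m\geq0\}$. This follows from Fatou's lemma, because $k_a\geq-1/a$, $\psi$ has at most countably many discontinuities, and $a\chi_3^2+m\chi^2_{p-1}$ has a density.

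Second, take $\bmSi=\diag(1,\eta,\dots,\eta)$ and $\bmG=g\bmSi^r$, where $0<\eta<1$, $0<g\leq1$ and $r\geq1$. For $j\geq2$ we have $b_jD_j\geq-b_j/a_j\geq-\eta$. By \eqref{eq:Delta}, ensemble minimaxity for this pair implies
\begin{equation}\label{eq:spike}
g\,H\bigl(g(1+\tau),\ g\eta^{r-1}(\eta+\tau)\bigr)\leq(p-1)\eta\quad\text{for all }\tau>0.
\end{equation}

[Part 1] Assume \eqref{eq:iff}. Positive numbers $v_j\geq a-\gamma$ satisfy $v_j\geq(a-1)_+$. So Lemma \ref{lem:compare} gives \eqref{eq:reduce}, and Lemma \ref{lem:reduce} applies. For the converse, the pair in \eqref{eq:spike} belongs to $\cC$ when $r=1$. Given $a>0$, choose $g=\min(a,1)$ and $\tau=(a-1)_++\eta$, and let $\eta\to0$. Lower semicontinuity gives \eqref{eq:iff}.

[Part 2] For $a\geq1$ the preceding choice has $g=1$, which proves necessity. For sufficiency, note that $a_1>1$ and $a_1-1\leq a_j\leq a_1$ for all $j$. Lemma \ref{lem:compare} gives $D_1\leq0$, and in particular $E[\psi(z_1)^2]<\infty$. Since $a\chi_2^2$ is exponential with mean $2a$, we have $D_i=F(a_i)$, where
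\[
F(a)=\frac12\int_0^\infty E[\psi(z+y)^2]\,e^{-y/(2a)}\,\rd y-2E[\psi(z+a\chi_2^2)]
\]
and the law of $z$ is held fixed. The integral is non-decreasing in $a$ and finite at $a_1$, so both terms are finite for $a\leq a_1$. The last expectation is non-increasing in $a$. Hence $D_i\leq D_1\leq0$ for all $i$, and $\Delta(\tau)\leq0$.

[Part 3] When $\bmSi=\bmG=\bmI$ we have $\Delta(\tau)=pH(1+\tau,1+\tau)$. Ensemble minimaxity in this case thus means that $H(a,a)\leq0$ for all $a>1$. Every pair $(\bmSi,\bmI)$ lies in $\cC$ and has $\gamma=0$, so Lemmas \ref{lem:compare} and \ref{lem:reduce} give the result.

[Part 4] Only necessity needs proof. For $a>1$, take $g=1$ and $\tau=a-1$ in \eqref{eq:spike}, and let $\eta\to0$. We obtain $H(a,0)\leq0$. Then $M=E[\psi(a\chi_3^2)^2]$ is finite and satisfies $aM\leq2M^{1/2}$. So, for each $y>0$,
\[
\psi(y)^2\Pr(\chi_3^2\leq y/a)\leq M\leq4/a^2.
\]
The probability has exact order $a^{-3/2}$ as $a\to\infty$, which forces $\psi(y)=0$.
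\end{proof}

By Part 3, a homoscedastic minimax rule with non-negative and non-increasing $\phi(z)/z$ stays ensemble minimax for every $\bmSi$ when its shrinkage factor is computed from $\sum x_i^2/\sigma_i^2$. Part 4 shows that $\cC$ cannot be enlarged to include a power of $\bmSi$ above the first.

\subsection{Exact bounds for the James-Stein estimator and a variant}
For constant $\phi$ we can treat each pair $(\bmSi,\bmG)$ separately. For a positive vector $\bma$, let
\[
L(t)=\prod_{j=1}^p(1+2a_jt)^{-1/2},\qquad u_i(t)=\frac{a_it}{1+2a_it},\qquad
q_i(\bma)=\frac{\int_0^\infty u_i(t)L(t)\,\rd t}{\int_0^\infty L(t)\,\rd t}.
\]
The integrals converge because $p\geq3$. Clearly $0<q_i<1/2$, and $q_i$ is unchanged when $\bma$ is multiplied by a positive scalar. Since $\sum u_iL=-tL'$, integration by parts gives $\sum q_i=1$. Define
\begin{equation}\label{eq:cstar}
c_*(\bma)=2\left(\frac{\sum g_i\sigma_i^2}{\sum q_i(\bma)g_i\sigma_i^2}-2\right)>0.
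\end{equation}
The usual bound for ordinary minimaxity (Theorem A.1 of MBG) has the same form, with $\max_i g_i\sigma_i^2$ in the denominator, and it can be negative.

\begin{thm}\label{thm:js}
Let $\phi\equiv c>0$.
\begin{enumerate}
\item Suppose that $g_1\sigma_1^2\geq\dots\geq g_p\sigma_p^2$, as is the case when $g_1\geq\dots\geq g_p$. Then
\[
\bmde_\phi\text{ is ensemble minimax}\iff R(\bmde_\phi,\bm0)\leq\tr\bmSi\iff c\leq c_*(g_1,\dots,g_p).
\]
For $\bmG=\bmI$ the bound equals $2(p-2)$, for every $\bmSi$.
\item Suppose that $g_1\sigma_1^2\leq\dots\leq g_p\sigma_p^2$. Then $\bmde_\phi$ is ensemble minimax if and only if $c\leq c_*(g_1/\sigma_1^2,\dots,g_p/\sigma_p^2)$.
\end{enumerate}
\end{thm}
\begin{proof}
The Laplace transform of $z_i$ is $L(t)/(1+2a_it)=\{1-2u_i(t)\}L(t)$. Hence
\[
E[z_i^{-1}]=\int_0^\infty(1-2u_i)L\,\rd t,\qquad a_iE[z_i^{-2}]=\int_0^\infty u_iL\,\rd t.
\]
With $Q(\tau)=\sum b_iq_i(\bma)$, \eqref{eq:Delta} becomes
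\[
\Delta(\tau)=c\Bigl\{(c+4)Q(\tau)-2\sum b_i\Bigr\}\int_0^\infty L\,\rd t.
\]
So, for each $\tau\geq0$, $\Delta(\tau)\leq0$ if and only if $c\leq c_*(\bma)$. It remains to locate the supremum of $Q$.

Let $C_{ij}$ be the covariance of $u_i(t)$ and $u_j(t)$ when $t$ has density proportional to $L$. Both functions are increasing, so $C_{ij}=C_{ji}\geq0$. We have $\partial L/\partial\log a_j=-u_jL$, and differentiation under the integral sign is justified since the $u_j$ and their derivatives in $\log a_j$ are bounded. This gives
\[
\frac{\partial q_i}{\partial\log a_j}=-C_{ij}\quad(j\neq i),\qquad
\frac{\partial q_i}{\partial\log a_i}=\sum_{j\neq i}C_{ij},
\]
where the second formula follows from the first by scale invariance. As $\rd\log a_i/\rd\tau=1/(\sigma_i^2+\tau)$, we find
\[
Q'(\tau)=\sum_{i<j}C_{ij}(b_i-b_j)\left(\frac1{\sigma_i^2+\tau}-\frac1{\sigma_j^2+\tau}\right).
\]
The last factor is non-positive for $i<j$.

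In Part 1, $Q$ is therefore non-increasing, and by continuity its supremum over $\tau>0$ is $Q(0)$. If $\bmG=\bmI$, then $q_i=1/p$ at $\tau=0$, and \eqref{eq:cstar} equals $2(p-2)$. In Part 2, $Q$ is non-decreasing, and its limit is found from $\bma/\tau\to(g_1/\sigma_1^2,\dots,g_p/\sigma_p^2)$.
\end{proof}

We turn to the variant
\begin{equation}\label{eq:steinphi}
\phi(z)=\frac{c_1z}{c_2+z},\qquad c_1,c_2>0,
\end{equation}
whose form comes from \citet{Stein56}. For $\bmG=\bmSi/\sigma_1^2$, Theorem 3.2 of MBG covers all $\bmSi$ when
\begin{equation}\label{eq:MBGstein}
c_1\leq2(p-2)\min(1,c_2/p).
\end{equation}
Related sufficient conditions are in \citet{BNX}. To describe the exact region, let
\[
\nu(d)=\frac{E[(d+\chi_3^2)^{-1}]}{E[(d+\chi_3^2)^{-2}]}=\frac{2\{1-dJ(d)\}}{(1+d)J(d)-1},\qquad
J(d)=\frac{e^{d/2}}{\sqrt d}\int_{\sqrt d}^\infty e^{-y^2/2}\,\rd y.
\]
Here $J(d)=E[(d+\chi_1^2)^{-1}]$. The closed form follows from $E[(d+\chi_3^2)^{-1}]=1-dJ(d)$ and its derivative in $d$. Note that $\nu(d)>d$.

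\begin{thm}\label{thm:stein}
For $\phi$ given by \eqref{eq:steinphi}, the following are equivalent.
\begin{enumerate}
\item The estimator $\bmde_\phi$ is ensemble minimax for every $(\bmSi,\bmG)\in\cC$.
\item The estimator $\{\bmI-c_1\bmSi/(c_2\sigma_1^2+\|\bmx\|^2)\}\bmx$ is ensemble minimax for every $\bmSi$.
\item $c_1\leq2\min\{p-2,\ \nu(c_2)\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $d=c_2$ and $V=d+aU+mY$, where $U\sim\chi_3^2$, $Y\sim\chi^2_{p-1}$ and $m=(a-1)_+$. Then $H(a,m)\leq0$ is equivalent to
\begin{equation}\label{eq:ratio}
c_1\leq\frac{2E[V^{-1}]}{aE[V^{-2}]}.
\end{equation}
Statement 2 is the case $\bmG=\bmSi/\sigma_1^2$ of Statement 1. By Theorem \ref{thm:iff}, it implies \eqref{eq:ratio} for all $a\geq1$. At $a=1$ this reads $c_1\leq2\nu(d)$. As $a\to\infty$, $V/a\to U+Y\sim\chi^2_{p+2}$, and $V/a\geq(U+Y)/2$ for $a\geq2$. By dominated convergence the right side of \eqref{eq:ratio} tends to $2(p-2)$. Thus Statement 2 implies Statement 3.

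Now assume Statement 3. By Theorem \ref{thm:iff} we have to verify \eqref{eq:ratio} for all $a>0$. For $a\leq1$ the right side is $2\nu(d/a)$. This is at least $2\nu(d)$, since the Cauchy-Schwarz inequality gives
\[
\nu'(d)=\frac{2E[(d+U)^{-1}]E[(d+U)^{-3}]}{E[(d+U)^{-2}]^2}-1>0.
\]
For $a=1+m>1$ it suffices to show, with $\nu=\nu(d)$, that
\begin{equation}\label{eq:superadd}
E[V^{-1}]\geq\{\nu+(p-2)m\}E[V^{-2}],
\end{equation}
because $\nu+(p-2)m\geq a\min(\nu,p-2)$. The difference of the two sides of \eqref{eq:superadd} is
\begin{equation}\label{eq:twoterms}
E[(d+U-\nu)V^{-2}]+mE[(U+Y-p+2)V^{-2}].
\end{equation}
Applying $E[(\chi_n^2-n)F(\chi_n^2)]=2E[\chi_n^2F'(\chi_n^2)]$ to $U$ and to $Y$, we get
\[
E[(U+Y-p-2)V^{-2}]=-4E[(V-d)V^{-3}].
\]
So the second term of \eqref{eq:twoterms} equals $4mdE[V^{-3}]$.

For the first term we integrate by parts against a Stein kernel \citep{Stein86}. Let $f_3$ be the $\chi_3^2$ density, and put
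\[
f(u)=\frac{f_3(u)}{(d+u)^2},\qquad T(u)=\int_0^u(\nu-d-y)f(y)\,\rd y.
\]
By the definition of $\nu$, $T$ vanishes at $0$ and at $\infty$. So does $2(d+u)f(u)-T(u)$. From $f_3'/f_3=(1/u-1)/2$ we compute
\[
T'(u)=(\nu-d-u)f(u),\qquad \{2(d+u)f(u)-T(u)\}'=\Bigl(\frac du-1-\nu\Bigr)f(u).
\]
Each derivative is first positive and then negative. Hence
\begin{equation}\label{eq:kernel}
0\leq T(u)\leq2(d+u)f(u).
\end{equation}
Fix $Y$ and regard $V=d+(1+m)u+mY$ as a function of $u$. The bounded function $B(u)=(d+u)^2/V^2$ satisfies
\[
B'(u)=\frac{2m(d+u)(Y-d)}{V^3}\geq-\frac{2md(d+u)}{V^3}.
\]
Together with \eqref{eq:kernel}, this gives
\[
E[(d+U-\nu)V^{-2}\mid Y]=-\int_0^\infty T'B\,\rd u=\int_0^\infty TB'\,\rd u\geq-4md\,E[V^{-3}\mid Y].
\]
Therefore \eqref{eq:twoterms} is non-negative, and \eqref{eq:superadd} follows.
\end{proof}

\subsection{Generalized Bayes ensemble minimax estimators}
Lemma \ref{lem:reduce} also yields an ensemble version of the condition of \citet{Baranchik64}. It needs neither concavity of $\phi$ nor monotonicity of $\phi(z)/z$.

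\begin{thm}\label{thm:baranchik}
Let $(\bmSi,\bmG)\in\cC$. The estimator $\bmde_\phi$ is ensemble minimax if $\phi$ is non-decreasing and
\begin{equation}\label{eq:envelope}
0\leq\phi(z)\leq\frac{2(p-2)z}{(p-2)\gamma+z}\quad\text{for all }z>0.
\end{equation}
\end{thm}
\begin{proof}
The upper bound in \eqref{eq:envelope} is a concave function $\Phi(z)$. The argument of $k_a$ in \eqref{eq:reduce} is a combination of $p+2$ independent $\chi_1^2$ variables, with positive coefficients that are at least $a-\gamma$. In Lemma \ref{lem:moment} we thus have $s\geq(p-2)(a-\gamma)$, and so $\Phi(s)/s\leq2/a$. This proves \eqref{eq:reduce}.
\end{proof}

For $n>0$, consider the hierarchical prior of \citet{Strawderman71} and \citet{Berger80},
\begin{equation}\label{eq:prior}
\bmth\mid\lambda\sim N_p(\bm0,\lambda^{-1}\bmSi\bmG^{-1}-\bmSi),\qquad\pi(\lambda)\propto\lambda^{(n-p)/2-1},\quad0<\lambda<1.
\end{equation}
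It is proper when $n>p$, and $n=p-2$ gives the generalized harmonic prior. The generalized Bayes estimator is \eqref{eq:class} with
\[
\phi_n(z)=z\frac{\int_0^1\lambda^{n/2}e^{-\lambda z/2}\,\rd\lambda}{\int_0^1\lambda^{n/2-1}e^{-\lambda z/2}\,\rd\lambda}
=n-\frac{2}{\int_0^1\lambda^{n/2-1}e^{(1-\lambda)z/2}\,\rd\lambda}.
\]
These two expressions show that $\phi_n$ is increasing and that $0\leq\phi_n(z)\leq\min(z,n)$. Moreover,
\[
\min(z,n)\{(p-2)\gamma+z\}\leq\{(p-2)\gamma+n\}z.
\]
Theorem \ref{thm:baranchik} therefore has the following consequence.

\begin{corollary}
Let $(\bmSi,\bmG)\in\cC$ and $0<n\leq(2-\gamma)(p-2)$. Then the generalized Bayes estimator under \eqref{eq:prior} is ensemble minimax, and so is the estimator with $\phi(z)=\min(z,n)$. The choice $n=p-2$ is always allowed.
\end{corollary}

Theorem 3.3 of MBG gives the generalized Bayes case with $n=p-2$ and $\bmG=\bmSi/\sigma_1^2$. The corollary extends it to all of $\cC$. It also covers, for every $\bmSi$ and every $\tau_0\geq0$, the robust Bayes rule
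\[
\left[\bmI-\min\left\{1,\frac{p-2}{\bmx\tran(\bmSi+\tau_0\bmI)^{-1}\bmx}\right\}\bmSi(\bmSi+\tau_0\bmI)^{-1}\right]\bmx
\]
of \citet{Berger82}, which is in general not minimax in the ordinary sense \citep[Section 2]{Tan15}.

\subsection{A numerical comparison}
Take $p=10$ and $\bmSi=\diag(\rho^9,\dots,\rho,1)$, the design used by MBG, and let $\phi\equiv c$. For both $\bmG=\bmI$ and $\bmG=\bmSi/\sigma_1^2$, condition \eqref{eq:MBG} amounts to $c\leq16\rho^{-9}$. For $\bmG=\bmSi/\sigma_1^2$, condition \eqref{eq:suff} is most restrictive as $\tau\to0$, where it reads
\[
c\leq2\Bigl(2+\sum_{j=0}^5\rho^j\Bigr)\frac{\sum_{j=0}^9\rho^{2j}}{\sum_{j=0}^9\rho^{3j}}.
\]
Table \ref{tab} evaluates these bounds. For the variant \eqref{eq:steinphi} with $c_2=1$ and unrestricted $\bmSi$, \eqref{eq:MBGstein} allows $c_1\leq1.6$, whereas the exact limit is $2\nu(1)\approx4.42$.

\begin{table}[ht]
\centering
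\caption{Largest James-Stein constant allowed by each result}\label{tab}
\medskip
\begin{tabular}{llcccc}
\toprule
Result & $\bmG$ & $\rho=1.01$ & $1.05$ & $1.25$ & $1.5$\\
\midrule
MBG & $\bmI$ or $\bmSi/\sigma_1^2$ & 14.63 & 10.31 & 2.15 & 0.42\\
Theorem \ref{thm:general} (sufficient) & $\bmSi/\sigma_1^2$ & 15.56 & 13.47 & 4.77 & 1.50\\
Theorem \ref{thm:js} (exact) & $\bmI$ & 16 & 16 & 16 & 16\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Inequalities for weighted chi-square variables}\label{sec:app}
The first lemma uses the correlation inequality and Jensen's inequality, as MBG do. We apply them to reweighted laws of the whole quadratic form, so that its coefficients need not be replaced by their minimum.

\begin{lemma}\label{lem:moment}
Let $V=\sum_{j=1}^{p+2}v_jw_j$ with $v_1\geq\dots\geq v_{p+2}>0$, and put $s=\sum_{j=5}^{p+2}v_j$. Suppose that $\phi$ is non-decreasing and that $0\leq\phi\leq\Phi$ for a concave function $\Phi$ on $(0,\infty)$. Then
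\[
E[\psi(V)^2]\leq\frac{\Phi(s)}{s}E[\psi(V)]<\infty.
\]
\end{lemma}
\begin{proof}
Let $L_0(t)=\prod_j(1+2v_jt)^{-1/2}$. Then $E[V^{-1}]=\int_0^\infty L_0\,\rd t$ and $E[V^{-2}]=\int_0^\infty tL_0\,\rd t$, and both are finite since $p+2\geq5$. We first show that
\begin{equation}\label{eq:N}
N=E[V^{-1}]/E[V^{-2}]\geq s.
\end{equation}
Let $L_1$ be obtained from $L_0$ by lowering $v_1,\dots,v_4$ to $v=v_5$. The ratio $L_1/L_0$ is non-decreasing, so
\[
\frac1N=\frac{\int tL_0\,\rd t}{\int L_0\,\rd t}\leq\frac{\int tL_1\,\rd t}{\int L_1\,\rd t}.
\]
The coefficients in $L_1$ are at most $v$ and add up to $4v+s$. Hence $-L_1'/L_1\geq(4v+s)/(1+2vt)$, and
\[
\{t(1+2vt)L_1(t)\}'\leq(1-st)L_1(t).
\]
The left side integrates to zero over $(0,\infty)$. Thus $s\int tL_1\,\rd t\leq\int L_1\,\rd t$, which proves \eqref{eq:N}.

Since $\Phi$ grows at most linearly, all expectations below are finite. The function $\Phi(y)/y$ is non-increasing and $\phi$ is non-decreasing. The correlation inequality, under the law of $V$ reweighted by $V^{-1}$, gives
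\[
E[\psi(V)^2]\leq E\left[V^{-1}\phi(V)\frac{\Phi(V)}{V}\right]\leq E[\psi(V)]\,\frac{E[V^{-2}\Phi(V)]}{E[V^{-1}]}.
\]
The law of $V$ reweighted by $V^{-2}$ has mean $N$. By Jensen's inequality, $E[V^{-2}\Phi(V)]\leq E[V^{-2}]\Phi(N)$. So the last ratio in the display is at most $\Phi(N)/N\leq\Phi(s)/s$.
\end{proof}

The second lemma rests on the standard sign-change argument for monotone likelihood ratios \citep{Karlin68}.

\begin{lemma}\label{lem:compare}
Let $\psi$ be non-negative and non-increasing, and suppose that $H(a,m)\leq0$ for some $a>0$ and $m\geq0$. Then \eqref{eq:reduce} holds for this $a$ and all positive $v_1,\dots,v_{p-1}$ with $v_j\geq m$.
\end{lemma}
\begin{proof}
Call a measurable function $h$, bounded below and possibly taking the value $+\infty$, \emph{downcrossing} if $h(y)\leq0$ implies $h(y')\leq0$ for all $y'>y$. Let $f$ and $\tilde f$ be probability densities on $(l,\infty)$, with $f>0$ and $\omega=\tilde f/f$ non-decreasing. For downcrossing $h$,
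\begin{equation}\label{eq:sign}
\int hf\leq0\quad\Longrightarrow\quad\int h\tilde f\leq0.
\end{equation}
This is trivial if $h\leq0$ throughout $(l,\infty)$, and the premise excludes $h>0$ throughout. In the remaining case $h$ changes sign at some $y_0\in(l,\infty)$. Then $\omega h\leq\omega(y_0)h$ almost everywhere, and we integrate against $f$.

The function $k_a$ is downcrossing, because $k_a(y)\leq0$ exactly when $\psi(y)\leq2/a$. Put
\[
K(y)=E[k_a(y+a\chi_3^2)],\qquad y\geq0.
\]
For $y'>y$, the ratio of the density of $y'+a\chi_3^2$ to that of $y+a\chi_3^2$, at a point $x>y$, is
\[
e^{(y'-y)/(2a)}\left\{\frac{(x-y')_+}{x-y}\right\}^{1/2}.
\]
This is non-decreasing in $x$, so $K$ is downcrossing by \eqref{eq:sign}.

If $m=0$, the hypothesis says that $K(0)\leq0$. Then $K\leq0$ everywhere, and the lemma follows. If $m>0$, the hypothesis says that $E[K(m\chi^2_{p-1})]\leq0$. The scale family $v\chi^2_{p-1}$ has monotone likelihood ratio, so \eqref{eq:sign} gives $E[K(v\chi^2_{p-1})]\leq0$ for every $v\geq m$. Finally, write $\sum v_jw_j=vW$, where $W=\sum w_j\sim\chi^2_{p-1}$ and $v=\sum v_jw_j/W\geq m$ is independent of $W$. Conditioning on $v$ yields $E[K(\sum v_jw_j)]\leq0$, which is \eqref{eq:reduce}.
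\end{proof}

\end{document}
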